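# Iterative Minimum Repairing with Random Labels: From Convergence to Accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iterative minimum repairing (IMR) cleans a time series of length $n$ from a few labeled true values. We ask how accurate a repair must be, given only that IMR has converged to it. The errors are arbitrary but bounded, each point is labeled independently with probability $q$, and the parameter is estimated by Yule–Walker. We prove three results.

1. Converged repairs obey a Pythagorean law: the squared error removed equals the squared change made, up to a remainder. At order one the remainder has a finite-sample bound. At any fixed order and labeling rate it vanishes as $n\to\infty$ and the convergence threshold tends to zero, provided the errors have a noise floor.
2. At order one, the squared error is at most $(1+\sqrt2)/2$ times that of the best first-order ARX repair tuned on the ground truth. The additive remainder vanishes when $q\gg n^{-1/2}$ and the threshold is negligible against $q$ times the error bound. Neither the constant nor these two conditions can be improved.
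3. At every order $p\ge2$ there is no such constant. On a suitable noisy sinusoid with sparse labels, every converged repair leaves almost all of an error that an ARX repair of the same order almost removes.

## 1. Introduction

Zhang, Song, Wang and Yu [1] proposed IMR for series in which long stretches of readings are wrong and a few true values are known. It alternates between fitting an autoregression to the current corrections and replacing one correction by its prediction.

### 1.1 Motivation on Repair Accuracy

The analysis in [1] concerns convergence and running time. Accuracy is measured only by experiment, and Section 3.4 of [1] considers a theoretical guarantee unlikely, since the errors are unconstrained. A user who receives a converged repair therefore cannot tell whether it is better than the input, or which of two converged repairs to prefer. We show that random placement of the labels is enough to answer both questions. No stochastic model of the errors is needed.

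### 1.2 Potential Methods for Analysis

One could assume that the errors follow the fitted model, as is common in system identification. That assumption excludes the shifts for which IMR was designed.

One could also hope that IMR minimizes its error on the labeled points. It does not, because its regressors are its own earlier output. It only solves an orthogonality equation, as pseudolinear regression does, and such equations can have suboptimal solutions when the model is wrong [2].

### 1.3 Intuition of Our Analysis

At convergence the fitted residuals essentially vanish on the unlabeled points. Least squares then makes the prediction errors orthogonal to the predictions on the *labeled* points. A prediction at time $t$ does not know whether $t$ is labeled, so random labels should carry this orthogonality over to the whole series. The difficulty is that the parameter is fitted to the same labels and can make the repair recursion unstable.

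**Example 1.** Two sensors report in turn, and one has a constant offset. With sparse labels, IMR(1) stops at once and leaves almost all the squared error. The best first-order ARX repair leaves $82.8\%$ of it. We shall see that this is the worst case for IMR(1).

**Contributions.** All results concern bounded errors, independent random labels and the Yule–Walker version of IMR.

(1) In Section 3 we prove a finite-sample Pythagorean law for IMR(1). We also bound its RMS error by $\sqrt{(1+\sqrt2)/2}<1.099$ times that of the best ARX(1) repair, plus an explicit remainder (Theorem 6). The constant, and the need for more than about $\sqrt n$ labels, are sharp (Proposition 7).

(2) In Section 4 we prove the law asymptotically for every fixed order and labeling rate, for errors with a noise floor and a vanishing threshold (Theorem 11). Under these conditions IMR does no harm and its error can be estimated without held-out labels. Among converged repairs, the one with *minimum* change is the *least* accurate.

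(3) In Section 5 we show that the approximation ratio is unbounded at every order $p\ge2$ as the labeling rate decreases (Theorem 12).

The guarantees hold for every repair at which IMR can stop. We do not claim that its iteration always stops.

## 2. Preliminaries

### 2.1 Problem Statement

Let $x$ be the observed series and $x^*$ the truth. The errors $e_t=x_t^*-x_t$, $1\le t\le n$, are fixed numbers with $|e_t|\le B$. The algorithm does not know $B$. A repair $y$ is described by its corrections $z=y-x$. Both $e$ and $z$ are zero outside $[1,n]$. Write
$$\langle f,f'\rangle=\frac1n\sum_{t=1}^nf_tf'_t,\qquad \|f\|^2=\langle f,f\rangle .$$
Thus $\|e\|$ and $\|e-z\|$ are the RMS errors before and after repairing, and $\|z\|$ is the RMS change.

Point $t$ is labeled if $\xi_t=1$. The $\xi_t$, $t\in\mathbb Z$, are independent Bernoulli variables with mean $q\in(0,1)$, and $s=1-q$. Independence from the errors is essential, since an adversary who saw the labels could give every unlabeled error the sign opposite to its correction.

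The *periodogram* of $e$ is the positive symmetric measure $\mu$ on the unit circle with
$$\int\cos g\theta\,d\mu=\rho_g:=\frac1n\sum_te_te_{t-g}.$$
Its mass is $\sigma^2=\|e\|^2$.

### 2.2 ARX Repair and Converged Repair

For $\psi\in\mathbb R^p$, the *ARX repair* $z^\psi$ has $z^\psi_t=e_t$ at labeled points and $z^\psi_t=\sum_i\psi_iz^\psi_{t-i}$ at the other points of $[1,n]$.

IMR($p$) starts from $z_t=\xi_te_t$. In each iteration it refits $\phi$ and finds the unlabeled points whose prediction $\sum_i\phi_iz_{t-i}$ differs from $z_t$ by more than a threshold $\tau$. It accepts the smallest such prediction in absolute value, and it stops if there is none. It can therefore stop only at a **converged repair**, meaning a pair $(z,\phi)$ such that:

- (C1) $z_t=e_t$ at labeled points;
- (C2) $|z_t-\sum_i\phi_iz_{t-i}|\le\tau$ at unlabeled points of $[1,n]$;
- (C3) $\sum_{t\in\mathbb Z}(z_t-\sum_i\phi_iz_{t-i})z_{t-k}=0$ for $1\le k\le p$, with $\phi=0$ if $z=0$.

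Condition (C3) is the Yule–Walker estimate, one of the two estimators proposed in [1, Section 3.2]. It equals the other, ordinary least squares, once $p$ correct labeled points are appended at each end of the series.

**Lemma 1.** *In a converged repair, $A(w)=1-\sum\phi_iw^i$ has no zero in the closed unit disc, so $\sum|\phi_i|\le2^p$. A converged repair exists for every $\tau\ge0$.*

*Proof.* The first claim is classical. Let $w$ act as the backward shift. For $z\ne0$, the estimate minimizes $\sum|(Az)_t|^2$, even over complex coefficients. If $A=(1-\alpha w)A_1$ and $f=A_1z$, then $\alpha$ minimizes $\sum|f_t-\alpha f_{t-1}|^2$. Cauchy–Schwarz gives $|\alpha|<1$.

If all labeled errors vanish, take $z=0$. Otherwise the map from $\psi$ to the estimate computed from $z^\psi$ is continuous with values in $[-2^p,2^p]^p$. By Brouwer's theorem it has a fixed point. ∎

For $p=1$, bisection on $[-1,1]$ locates such a fixed point to $k$ bits in $O(nk)$ arithmetic operations.

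## 3. Accuracy Analysis of IMR(1)

We first compute the expected error and the expected estimating equation (Lemma 2). We then compare a solution of that equation with every other parameter (Proposition 3). Finally, we transfer the comparison to the actual labels (Lemmas 4 and 5).

### 3.1 Expected Error

Assume $\sigma>0$, since otherwise all four functions below vanish. For $|\psi|\le1$ define
$$M(\psi)=q\sum_{g\ge1}s^{g-1}\psi^g\rho_g,\qquad V(\psi)=\frac{q\sigma^2\psi^2}{1-s\psi^2},$$
$$R=\sigma^2-2M+V,\qquad N(\psi)=q\sum_{g\ge1}s^{g-1}\psi^{g-1}(\rho_g-\psi^g\sigma^2).$$
Note that $\psi N=M-V$. Lemma 5 will show that $sR$ approximates the squared error and that $N=0$ approximates (C3). Put
$$a=\frac{1-\psi}{1+\psi},\quad b=\frac{1-s\psi}{1+s\psi},\quad h_\pm=\frac{1\mp\psi}{1\mp s\psi},\quad J^*=\frac{h_+}{h_++h_-},$$
$$f_\psi(\theta)=\frac{\sin^2(\theta/2)}{b^2\cos^2(\theta/2)+\sin^2(\theta/2)},\qquad J(\psi)=\sigma^{-2}\int f_\psi\,d\mu .$$

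**Lemma 2.** *With $L(\psi,J)=2\,\dfrac{h_+^2(1-J)+h_-^2J}{h_++h_-}$, we have*
$$R(\psi)=\sigma^2L(\psi,J(\psi)),\qquad N(\psi)=\frac{2q\sigma^2}{1-s^2\psi^2}\bigl(J^*(\psi)-J(\psi)\bigr).$$
*In particular, $N$ has exactly one zero in $[-1,1]$.*

*Proof.* With $c=s\psi$,
$$\sum_{g\ge1}c^{g-1}\cos g\theta=\frac{\cos\theta-c}{1-2c\cos\theta+c^2}=\frac{1-f_\psi}{1-c}-\frac{f_\psi}{1+c}.$$
Substitute this in $M$ and $N$, and use $h_++h_-=2(1-s\psi^2)/(1-s^2\psi^2)$. This gives both formulas. The function $J$ is nondecreasing with values in $[0,1]$, while $J^*=\frac12-\frac{q\psi}{2(1-s\psi^2)}$ decreases strictly from $1$ to $0$. ∎

The constant in our bound comes from
$$\kappa:=\min_{u\ge0}\frac{1+u^2}{1+u}=2\sqrt2-2,\qquad \frac1\kappa=\frac{1+\sqrt2}2 .$$

**Proposition 3.** *For all $\phi,\psi\in[-1,1]$,*
$$R(\phi)\le\frac{1+\sqrt2}{2}\,R(\psi)+\frac{5(1-s^2\phi^2)}q\,|N(\phi)|.$$

*Proof.* Write $j=J^*(\phi)$, $\epsilon=|J(\phi)-j|$ and
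$$R^*=L(\phi,j)=2h_-(\phi)\,j=\frac{1-\phi^2}{1-s\phi^2}\le1 .$$
The slope of $L$ in $J$ is $2(h_--h_+)\in[-4,4]$, so $R(\phi)\le\sigma^2(R^*+4\epsilon)$. We prove that
$$R(\psi)\ge\sigma^2(\kappa R^*-4\epsilon).\tag{1}$$
The proposition then follows from Lemma 2 and $4+4/\kappa<10$.

Replacing $e_t$ by $(-1)^te_t$ reverses the signs of both parameters, so assume $\psi\ge0$. Then $L(\psi,\cdot)$ is nondecreasing.

*Case 1: $\phi\le\psi$.* Here $J(\psi)\ge j-\epsilon$. Put $j_0=\min(j,\frac12)$ and $u=h_+(\psi)/h_-(\psi)$. Then
$$L(\psi,j)\ge2h_-(\psi)\frac{u^2(1-j_0)+j_0}{1+u}\ge2\kappa\,h_-(\psi)j_0 .$$
If $\phi\ge0$, then $j_0=j$ and $h_-(\psi)\ge h_-(\phi)$. If $\phi<0$, then $2h_-(\psi)j_0=h_-(\psi)\ge1$. In both cases $L(\psi,j)\ge\kappa R^*$, which gives (1).

*Case 2: $\phi>\psi$.* We may assume $\phi<1$, since otherwise $R^*=0$. Put
$$\alpha=\frac{a(\phi)}{b(\phi)}\in(0,1],\qquad \beta=\frac{b(\psi)}{b(\phi)}\ge1,\qquad r=\frac{a(\psi)}{a(\phi)}\ge1 .$$
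Since $h_+/h_-=a/b$, we have $j=\alpha/(1+\alpha)\le\frac12$.

Now $f_\psi=F(f_\phi)$ for $F(f)=f/(f+\beta^2(1-f))$. This function is convex on $[0,1]$, and $0\le F'\le1$ on $[0,\frac12]$. Jensen's inequality and the tangent at $j$ give $J(\psi)\ge F(j)-\epsilon$, where $F(j)=\alpha/(\alpha+\beta^2)$.

Next,
$$\frac{b(\psi)+a(\phi)}{h_-(\psi)}=\frac{2(1-s\phi\psi)}{(1+\phi)(1+\psi)}=\frac{b(\phi)+a(\psi)}{h_-(\phi)}.$$
With $k=1+r\alpha$, this says $h_-(\phi)/h_-(\psi)=k/(\beta+\alpha)$. The left side is at least $1$, so $\beta+r\alpha\le k+(r-1)\alpha$. Using $h_+(\psi)/h_-(\psi)=r\alpha/\beta$, we obtain
$$\frac{L(\psi,F(j))}{R^*}=\frac{(1+\alpha)(1+r^2\alpha)}{k(\beta+r\alpha)}\cdot\frac{\beta(\beta+\alpha)}{\beta^2+\alpha}\ge\frac{k^2+\alpha(r-1)^2}{k\,(k+(r-1)\alpha)}.$$
For $u=(r-1)\alpha/k$, the last expression equals $(1+u^2/\alpha)/(1+u)\ge\kappa$. This gives (1). ∎

### 3.2 From Expectation to the Actual Labels

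A *gap* is a pair $(i,i+g)$ of consecutive labeled points in $\mathbb Z$. A given pair is a gap with probability $q^2s^{g-1}$.

**Lemma 4.** *Suppose $|F(i,g)|\le W_g$, and $F(i,g)=0$ unless $1\le i\le n$. Then*
$$\operatorname{Var}\sum_{\rm gaps}F(i,g)\le nq^2\sum_{g\ge1}(4+qg)s^{g-1}W_g^2 .$$

*Proof.* Fix a pair of length $g$, and let $P$ be its probability of being a gap. We sum the absolute covariances of its indicator with all pair indicators.

- The pair itself contributes at most $P$.
- Disjoint pairs are independent of it.
- A pair of probability $P'$ that shares only an endpoint contributes $PP's/q$. These sum to at most $2P$.
- An overlapping pair excludes it and contributes $PP'$. These sum to at most $P(1+qg)$, because $1+q(g-1)$ gaps meet its interior in expectation.

The total is at most $(4+qg)P$. Now apply $|FF'|\le(F^2+F'^2)/2$. ∎

Write $O_1(x)$ for a quantity bounded in absolute value by $xX$, where $X$ is a random variable whose expectation is at most an absolute constant. The variable $X$ does not depend on $\psi$ or on the choice of converged repair.

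**Lemma 5.** *Let $B=1$, $\tau\le q$ and $qn\ge1$. For all $|\psi|\le1$,*
$$\|e-z^\psi\|^2=sR(\psi)+O_1\bigl((qn)^{-1/2}\bigr),\qquad\langle e-z^\psi,z^\psi\rangle=s\psi N(\psi)+O_1\bigl((qn)^{-1/2}\bigr).$$
*Every converged repair of IMR(1) satisfies $\|z-z^\phi\|^2=O_1(\tau^2/q^2)$ and*
$$N(\phi)=O_1\bigl((qn)^{-1/2}+\tau/q\bigr),\qquad(1-s^2\phi^2)N(\phi)=O_1\bigl(n^{-1/2}+(qn)^{-1}+\tau\bigr).$$

*Proof.* Define
$$\hat M=\frac1n\sum_{\rm gaps}\sum_{k=1}^{g-1}\psi^ke_ie_{i+k},\qquad\hat V=\frac1n\sum_{\rm gaps}\sum_{k=1}^{g-1}\psi^{2k}e_i^2,$$
$$\hat N=\frac1{qn}\sum_{\rm gaps}(e_{i+g}-\psi^ge_i)\psi^{g-1}e_i .$$
Their expectations are $sM$, $sV$ and $N$. Put $\ell=1-s|\psi|$, so that $\max(q,1-|\psi|)\le\ell\le q+1-|\psi|$.

*Uniform deviations.* A gap's summand in $\hat M$ or $\hat V$ has derivative $O(\min(g^2,(1-|\psi|)^{-2}))$. Its summand in $\hat N$ is at most $2|\psi|^{g-1}$ in size, with derivative at most $3g|\psi|^{\max(g-2,0)}$. Lemma 4 bounds the standard deviations as follows:
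$$\operatorname{sd}\hat M',\ \operatorname{sd}\hat V'=O\bigl(\sqrt{q/n}\,\ell^{-2}\bigr),\quad\operatorname{sd}\hat N=O\bigl((n\ell)^{-1/2}\bigr),\quad\operatorname{sd}\hat N'=O\bigl((n\ell^3)^{-1/2}\bigr).$$
Apply $E\sup|G-EG|\le\operatorname{sd}G(0)+\int_{-1}^1\operatorname{sd}G'\,d\psi$ to $\hat M$, $\hat V$, $\hat N$ and $(1-s^2\psi^2)\hat N$. The first three are within $O_1((qn)^{-1/2})$ of their means. Since $1-s^2\psi^2\le2\ell$, the fourth is within $O_1(n^{-1/2})$.

Up to an $O_1(1/(qn))$ contribution from the gap that extends past $n$,
$$\|e-z^\psi\|^2=\frac1n\sum_t(1-\xi_t)e_t^2-2\hat M+\hat V,\qquad\langle e-z^\psi,z^\psi\rangle=\hat M-\hat V .$$
The first sum is $s\sigma^2+O_1(n^{-1/2})$. This proves the claims about $z^\psi$.

*Converged repairs.* Now take $\psi=\phi$, and put $\delta=z-z^\phi$. Let $c_t=1+q\cdot(\text{distance from }t\text{ back to the last label})$, so that $Ec_t^2=O(1)$. For $g\ge0$,
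$$\min\bigl(g,(1-|\phi|)^{-1}\bigr)\le(1+qg)/\ell .$$
Together with (C2), this gives
$$|\delta_t|\le\tau c_t/\ell\le c_t,\qquad \sum_t|z^\phi_t|=O_1(qn)/\ell .\tag{2}$$
The bound on $\|\delta\|^2$ follows, since $\ell\ge q$.

Compare the sum in (C3), which is zero, with $qn\hat N(\phi)$.

- Its unlabeled terms total at most $\tau\sum(|z_t^\phi|+|\delta_t|)=O_1(\tau qn)/\ell$.
- In a labeled term, replacing $z_{t-1}$ by $z^\phi_{t-1}$ costs at most $3|\delta_{t-1}|+\delta_{t-1}^2\le4\tau c_{t-1}^2/\ell$. Since $\xi_t$ is independent of $c_{t-1}$, these costs total $O_1(\tau qn)/\ell$.
- The term $t=n+1$ and the gap extending past $n$ contribute $O_1(1)$.

Hence $\hat N(\phi)=O_1(\tau)/\ell+O_1(1/(qn))$. Combining this with the uniform deviations completes the proof. ∎

### 3.3 Accuracy Guarantee

**Theorem 6.** *Let $|e_t|\le B$ and $0\le\tau\le qB$. There is a random variable $X\ge0$, with $EX$ at most an absolute constant, such that every converged repair of IMR(1) satisfies*
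$$\Bigl|\,\|e\|^2-\|e-z\|^2-\|z\|^2\Bigr|\le XB^2\Bigl(\frac1{\sqrt{qn}}+\frac\tau{qB}\Bigr),\tag{3}$$
$$\|e-z\|^2\le\frac{1+\sqrt2}2\min_{|\psi|\le1}\|e-z^\psi\|^2+XB^2\Bigl(\frac1{q\sqrt n}+\frac\tau{qB}\Bigr).\tag{4}$$

*Proof.* Scale so that $B=1$. The bound $|z_t|\le1+c_t$ from (2) holds for all $n$. It makes (3) trivial if $qn<1$, and (4) trivial if $q\sqrt n<1$.

In the remaining ranges, replacing $z$ by $z^\phi$ changes each quadratic expression by $O_1(\tau/q)$. The left side of (3) equals $2|\langle e-z,z\rangle|$, so (3) follows from Lemma 5. Inequality (4) follows from Lemma 5 and Proposition 3, because $1/(q^2n)\le1/(q\sqrt n)$. ∎

The following lower bounds concern the actual run of the algorithm.

**Proposition 7.** *The following hold with probability tending to one as $n\to\infty$.*

*(i) Let $e_t=B$ for even $t$ and $e_t=0$ for odd $t$, with $q$ fixed. The squared error of IMR(1) is at least $(1-q/2-o(1))\frac{1+\sqrt2}2$ times that of the best ARX(1) repair.*

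*(ii) Let $e_t\equiv B$. Suppose either that $1/n\ll q\ll n^{-1/2}$, or that $q$ is fixed and $\tau>qB$ is fixed. Then IMR(1) changes no unlabeled point, although ARX with $\psi=1$ has squared error $o(B^2)$.*

*Proof.* (i) All products $z_tz_{t+1}$ vanish initially. So $\phi=0$, and IMR stops with squared error $s\sigma^2+o(1)$. Here $J(\psi)\to\frac12$. Choose $\psi$ with $h_+/h_-=\sqrt2-1$. Then $L(\psi,\frac12)=\kappa h_-\le2\kappa/(2-q)$, and Lemma 5 applies.

(ii) In the first case, no two labels are adjacent with probability at least $1-nq^2$, and then $\phi=0$. In the second case the initial $\phi$ tends to $q$, so no prediction exceeds $\tau$. The repair with $\psi=1$ is exact from the first label onward. ∎

## 4. Accuracy Analysis of IMR($p$)

At higher orders the ARX recursion can have infinite variance even when its parameter is stationary. We show that finite variance forces a stability condition (Lemma 8), and that this condition gives uniform control nearby (Lemma 9). We then show that converged repairs satisfy it in the limit (Proposition 10).

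### 4.1 Stable Parameters

Let $m$ be the uniform probability measure on the unit circle. For a parameter $\psi$ put
$$\Phi=\sum\psi_iw^i,\quad A=1-\Phi,\quad C=1-s\Phi,\quad H=A/C,\quad\gamma_k=\int\bar w^k|C|^{-2}dm .$$
Write $\Phi/C=\sum_{k\ge1}g_kw^k$ as a power series, and call $\psi$ *stable* if $qs\sum|g_k|^2<1$. Since $s\Phi/C=1/C-1$, this is equivalent to $C$ having no zero in the closed disc and $q\gamma_0<1$. For stable $\psi$ and a measure $\mu$, define
$$v(\psi)=\frac{s\int|H|^2d\mu}{1-q\gamma_0}\ \ge\ \int|H|^2d\mu .$$
Since $sA=C-q$, we also have
$$\int\bar w^kA|C|^{-2}dm=(1_{k=0}-q\gamma_k)/s\qquad(k\ge0).\tag{5}$$

In the next lemma only, $(e_t)_{t\in\mathbb Z}$ is a bounded stationary process, independent of the labels, with $Ee_0e_k=\int w^kd\mu$. The ARX recursion forgets its past after $p$ consecutive labels, so it has a unique stationary solution $z$. Put $u=\Phi z$ and $d=e-u$.

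**Lemma 8.** *If $Ed_0^2<\infty$ and $E(Ae)_0^2>0$, then $\psi$ is stable, $Ed_0^2=v:=v(\psi)$, and*
$$Ed_0z_{-k}=q\Bigl(\int\bar w^kA|C|^{-2}d\mu-v\gamma_k+v1_{k=0}\Bigr)\qquad(k\ge0).$$

*Proof.* Let $v=Ed_0^2$ and $\eta_t=(\xi_t-q)d_t$. The variable $d_t$ depends only on $e$ and on earlier labels. So the $\eta_t$ are orthogonal to each other and to every function of $e$, and they have variance $qsv$. From $z_t=u_t+\xi_td_t$ we get
$$Cz=qe+\eta,\qquad Cd=Ae-\Phi\eta .$$

The process $\bar d=E[d\mid e]$ satisfies $C\bar d=Ae$, so $E\bar d_0^2>0$. Multiply the second equation by $\eta_0$ and take expectations. Since $Ed_k\eta_0=0$ for $k\le0$, solving recursively gives $Ed_k\eta_0=-qsv\,g_k$. Bessel's inequality now yields
$$v\ge E\bar d_0^2+qsv\sum g_k^2 .$$
Hence $\psi$ is stable.

We may therefore invert $C$, which gives $d=He-(\Phi/C)\eta$ and $z=(qe+\eta)/C$. Both formulas follow by computing covariances and using $s\Phi=1-C$. ∎

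**Lemma 9.** *Each stable parameter has a neighborhood $U$ and a stationary process $Y_t$, a function of the labels with $EY_0^2<\infty$, with the following property. If $z$ satisfies (C1) and (C2) with a parameter in $U$ and $\tau\le B$, then $|z_t|\le BY_t$.*

*Proof.* Such a $z$ solves $z_t=(1-\xi_t)(\Phi z)_t+\iota_t$ with $|\iota_t|\le B$. Let $G_{t,j}(\psi)$ be the response at time $t$ to a unit input at time $j$. It is a polynomial in $\psi$, which we now allow to be complex.

Put $T_k=\sum_i\psi_iG_{k-i,0}$, so that $|G_{k,0}|\le|T_k|$ for $k\ge1$. The decomposition used in Lemma 8 gives $T_k=g_k-\sum_{j=1}^{k-1}g_j(\xi_{k-j}-q)T_{k-j}$. By orthogonality,
$$E|T_k|^2=|g_k|^2+qs\sum_{j=1}^{k-1}|g_j|^2E|T_{k-j}|^2 .$$
By stability, there are $\beta>1$ and $\vartheta<1$ such that $qs\sum|g_j|^2\beta^j\le\vartheta$ throughout a closed complex polydisc around the given parameter. There $\sum_k\beta^kE|T_k|^2\le1/(qs(1-\vartheta))$.

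Cauchy's formula on a smaller polydisc $U$ now gives $E\sup_U|G_{k,0}|^2=O(\beta^{-k})$. Take $Y_t=\sum_{k\ge0}\sup_U|G_{t,t-k}|$, and apply Minkowski's inequality. ∎

### 4.2 Limits of Converged Repairs

Fix $p$, $q$ and $B$. The errors may change with $n$, and the thresholds satisfy $\tau_n\to0$. We assume a **noise floor**: for some $\lambda>0$ and all large $n$,
$$\|Ae\|^2\ge\lambda\quad\text{for every }\psi\in\mathbb R^p .$$
That is, the errors do not come arbitrarily close to obeying a linear recurrence of order $p$.

**Proposition 10.** *Every subsequence of $n$ has a further subsequence along which the periodograms converge weakly to a measure $\mu$, of mass $\sigma^2$, and almost surely the following hold.*

*(a) Suppose the parameters of some converged repairs tend to $\phi$ along any part of this subsequence. Then $\phi$ is stable, $\langle e-z,z\rangle\to0$, and $\|e-z\|^2\to sv$, where $v=v(\phi)\le\sigma^2$. Moreover,*
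$$\int\bar w^kA|C|^{-2}d\mu=v\gamma_k\qquad(0\le k\le p).\tag{6}$$

*(b) For every stable $\psi$, $\|e-z^\psi\|^2\to sv(\psi)$.*

*Proof.* By compactness, pass to a subsequence along which the empirical law of the shifts of $e$ converges to a stationary law. By Chebyshev's inequality on finite windows, the joint empirical law of $(e,\xi)$ converges in probability to its product with the Bernoulli law. After passing to a further subsequence, the convergence is almost sure.

Cover the stable parameters by countably many neighborhoods from Lemma 9. By the ergodic theorem, almost surely each corresponding $Y_t^2$ is uniformly integrable under averaging over $1\le t\le n$. Fix an outcome with these properties and with the law of large numbers used in Step 1.

*Step 1: predictions at labels have bounded energy.* For a converged repair let $u=\Phi z$, $r=z-u$ and $S=\sum_{t\le n}\xi_tu_t^2$. By (C3), $\sum_tr_tu_t=0$. The terms with $t>n$ are nonpositive, so for $\tau_n\le B$,
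$$S\le B\sum_{t\le n}|u_t|\le2^pB\sum_t|z_t| .$$

Cut time into blocks after each point that completes a run of $p$ labels, counting nonpositive times as labeled. The block lengths $L$ are i.i.d. with all moments finite. Hence $\sum L^{2p+1}=O(n)$ over the blocks meeting $[1,n]$.

By Lemma 1, the $k$-th coefficient of $1/A$ is at most $(k+1)^{p-1}$ in size. The $p$ values preceding a block are at most $B$ in size. Therefore, within a block,
$$\sum|z_t|\le L^p\sum(|r_t|+2^pB).$$
Since $|r_t|\le B+\xi_t|u_t|$, Cauchy–Schwarz gives $S=O(\sqrt{n(n+S)})$. Thus $S=O(n)$.

*Step 2: the limit is stable.* Suppose $p$ consecutive labels occur among the $K$ points before $t$. Then, up to a uniform $o(1)$, $z_t$ is the value computed from that window by the ARX recursion with parameter $\phi$. The limiting fraction of other points $t$ tends to zero as $K\to\infty$.

So the empirical law of $(e,\xi,z)$ converges to the stationary process of Lemma 8. Step 1 and Fatou's lemma give $qEu_0^2<\infty$. The noise floor gives $E(Ae)_0^2\ge\lambda$. By Lemma 8, $\phi$ is stable.

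*Step 3: quadratic averages converge.* By Lemma 9, $z_t^2$ is uniformly integrable under averaging. So all quadratic averages converge to their stationary values, and the $p$ boundary terms in (C3) are $o(n)$.

Thus (C3) gives $E\xi_0d_0z_{-k}=0$, and hence $Ed_0z_{-k}=0$, for $1\le k\le p$. It follows that $Ed_0u_0=0$, and so
$$E(e_0-z_0)z_0=sEd_0u_0=0,\qquad E(e_0-z_0)^2=sv,\qquad Ed_0z_0=qv .$$
Also $v=\sigma^2-Eu_0^2\le\sigma^2$. Lemma 8 now gives (6).

Part (b) follows from the same convergence of empirical laws, with Lemma 9 supplying the second moments. ∎

### 4.3 The Pythagorean Law

**Theorem 11.** *Fix $p$ and $q$. Suppose the errors are uniformly bounded and have a noise floor, and $\tau_n\to0$. Then, in probability and uniformly over all converged repairs of IMR($p$),*
$$\|e-z\|^2=\|e\|^2-\|z\|^2+o(1).$$

*Proof.* The discrepancy is $2\langle e-z,z\rangle$. Parameters lie in a compact set by Lemma 1. A subsequence on which the claim failed would therefore contradict Proposition 10(a). ∎

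Under the assumptions of Theorem 11, or those of (3) with a vanishing remainder, there are three consequences.

- **No harm.** The law says that $\|e-z\|^2=\frac1n\sum_t(1-\xi_t)(e_t^2-z_t^2)+o(1)$. So IMR is asymptotically never worse than just inserting the labels.
- **Observable accuracy.** The quantity $\frac1{qn}\sum\xi_te_t^2-\|z\|^2$ estimates the squared error consistently. It uses only the labels already given to IMR.
- **Maximum change wins.** For two converged repairs, even of different orders, $\|e-z\|^2-\|e-z'\|^2=\|z'\|^2-\|z\|^2+o(1)$. Applying the minimum change principle [3] to choose among them selects the worst.

**Example 2 (Example 1 continued).** Let the errors have period $k\le p$, and add bounded white noise of variance $\nu>0$. Subtract equation $k$ of (6) from equation $0$. The periodic part drops out, and (5) gives $v(\gamma_0-\gamma_k)\le\nu/s$. Moreover,
$$\gamma_0-\gamma_k=\tfrac12\int|(1-w^k)/C|^2dm\ge\tfrac12 .$$
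So every converged repair has limiting squared error at most $2\nu$. For the two sensors, IMR(2) thus removes nearly all the error when the noise is small. The maximum change rule detects this and prefers it to IMR(1).

## 5. Limits of Higher Orders

The Pythagorean law holds at every order, but the approximation guarantee (4) is special to order one.

**Intuition.** To track a sinusoid from sparse labels, the recursion needs a resonance, and the resonance amplifies sampling noise. At a critical frequency, a slightly damped resonance still works well. The estimating equations of IMR, however, have no resonant solution there.

**Theorem 12.** *For every $p\ge2$ there is $\omega\in(0,\pi/2)$, equal to $\pi/4$ for $p=2$, with the following property. For each $\varepsilon\in(0,1)$ put $\nu=\varepsilon^2/9$, and let*
$$e_t=\sqrt2\cos\omega t\pm\sqrt\nu$$
*with fair signs independent of each other and of the labels. For every sufficiently small fixed $q$, and $\tau_n\to0$, the following hold with probability tending to one.*

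*(i) Every converged repair of IMR($p$) has $\|e-z\|^2\ge(1-\varepsilon)\|e\|^2$.*

*(ii) Some ARX($p$) repair, whose polynomial $A$ has no zero in the closed unit disc, has $\|e-z^\psi\|^2\le\varepsilon\|e\|^2$.*

*Proof.* Let $\mathcal Q$ be the compact set of real polynomials $Q$ of degree at most $p-2$, with $Q(0)=1$ and no zero in the open disc. For $\zeta=e^{i\omega}$ and $Q\in\mathcal Q$, put
$$A_0(w)=(1-\zeta w)(1-\bar\zeta w)Q(w),\qquad D=-\zeta A_0'(\zeta)=(1-\zeta^2)Q(\zeta).$$
The function $\max_Q\operatorname{Re}D$ is continuous in $\omega$. It is $0$ at $\omega=0$ and at least $2$ at $\omega=\pi/2$. Choose $\omega$ at which it equals $1$. For $p=2$ the equation is $1-\cos2\omega=1$.

Almost surely the periodograms tend to $\mu=\frac12(\delta_\zeta+\delta_{\bar\zeta})+\nu m$, and the noise floor holds. We condition on the signs and use Proposition 10.

*A local computation.* Suppose $q\to0$, $C\to A_0$ and $q/C(\zeta)\to\chi>0$. Then, locally uniformly in $u\in\mathbb C$,
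$$C(\zeta e^{-qu})/q\to1/\chi+uD .\tag{7}$$
On setting $u=i\theta$, the measure $q|C|^{-2}dm$ near $\zeta$ acquires the limiting density $1/(2\pi|1/\chi+i\theta D|^2)$. Its integral is
$$\int_{\mathbb R}\frac{d\theta}{2\pi|1/\chi+i\theta D|^2}=\frac{\chi}{2|\operatorname{Re}D|},\tag{8}$$
which is infinite if $\operatorname{Re}D=0$.

*Proof of (i).* Consider stable solutions of (6) with $v=v(\phi)\le1+\nu$. It suffices to show that $v\to1+\nu$ along any sequence of them with $q\to0$.

Combining the equations (6) with the coefficients of $C$ gives
$$v=\int H\,d\mu=\operatorname{Re}H(\zeta)+\nu .$$
Here $H(\zeta)=(1-\chi_q)/s$ with $\chi_q=q/C(\zeta)$. Also $|H(\zeta)|^2+\nu\le\int|H|^2d\mu\le v$. So $\chi_q$ is bounded, and we must show that it tends to zero.

Suppose instead that $\chi_q\to\chi\ne0$ along a subsequence. We may also assume the following limits.

- $v\to v_0=1-\operatorname{Re}\chi+\nu\ge\nu$.
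- $C$ tends to a polynomial vanishing at $\zeta$. By Hurwitz's theorem it has the form $A_0$ with $Q\in\mathcal Q$.
- The measures $q|C|^{-2}dm$, of mass below one, tend weakly to a measure $\Pi$.

Since $\int|C|^2\cdot q|C|^{-2}dm=q\to0$, the measure $\Pi$ is supported on the zeros of $A_0$.

Multiply (6) by $q$ and pass to the limit. By (5) the noise term disappears, leaving
$$v_0\int\bar w^kd\Pi=\operatorname{Re}(\bar\zeta^kW)\quad(0\le k\le p),\qquad W=(1-\chi)\bar\chi .$$
Thus $v_0\Pi-\frac12(W\delta_\zeta+\bar W\delta_{\bar\zeta})$ is supported on at most $p$ points and has $p+1$ consecutive vanishing moments. It is therefore zero.

Hence $W$ is real and nonnegative, which forces $\chi\in(0,1]$. It also follows that
$$\Pi(\{\zeta\})=\frac{\chi(1-\chi)}{2(1-\chi+\nu)}<\frac\chi2 .$$

On the other hand, the left side of (7) has no zero with $\operatorname{Re}u>0$. Hurwitz's theorem gives $\operatorname{Re}D\ge0$, and our choice of $\omega$ gives $\operatorname{Re}D\le1$. Fatou's lemma and (8) then yield $\Pi(\{\zeta\})\ge\chi/2$. This is a contradiction.

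*Proof of (ii).* Put $\chi=1-\sqrt\nu$. Take a maximizing $Q$ and replace it by $Q(rw)$ with $r<1$ close to $1$. Then $Q$ has no zero in the closed disc, and $\operatorname{Re}D>\chi$ is as close to $1$ as we wish. Define $\psi$ by
$$C=(1-q/\chi)A_0+q/\chi .$$

Both $C$ and $A=(C-q)/s$ have the form $(1-\delta)A_0+\delta$, with $\delta>0$ of order $q$. The zero of this polynomial near $\zeta$ is $\zeta(1+\delta/D+O(\delta^2))$, which lies outside the disc. The same holds near $\bar\zeta$, and the other zeros stay near those of $Q$. So neither $A$ nor $C$ vanishes on the closed disc when $q$ is small.

On the circle near $\zeta$, $|C(w)|$ is at least a constant times $q+|w-\zeta|$. Dominated convergence in (8), at both $\zeta$ and $\bar\zeta$, gives $q\gamma_0\to\chi/\operatorname{Re}D<1$. Hence $\psi$ is stable for small $q$.

Finally, $H(\zeta)=(1-\chi)/s$ and $\int|H|^2dm=1+q^2(\gamma_0-1)/s^2\to1$. Therefore
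$$v(\psi)\to\frac{(1-\chi)^2+\nu}{1-\chi/\operatorname{Re}D}.$$
The right side equals $2\sqrt\nu$ when $\operatorname{Re}D=1$. So it is below $3\sqrt\nu=\varepsilon$ for $r$ close enough to $1$. Proposition 10(b) completes the proof. ∎

## 6. Related Work

### 6.1 Time Series Repairing

Zhang et al. [1] derive the equation for a converged first-order parameter under a given label pattern. The sum $\hat N$ in Lemma 5 is essentially that equation. They give no accuracy bound, and we know of none in later work on IMR. Anava, Hazan and Zeevi [4] prove regret bounds for autoregressive prediction with missing data. Those bounds concern a purpose-built online learner and do not constrain the fixed points of IMR.

### 6.2 Estimation from Predicted Regressors

Replacing missing values by their predictions and refitting is an established method in signal processing and control [5, 6]. The closest analysis that we know under a wrong model is by Cantor and Findley [2]. For MA(1) models they characterize the limits of pseudolinear regression by an orthogonality equation, and they discuss examples in which the limit is suboptimal. Theorems 6 and 12 determine the worst possible loss for the corresponding equation of IMR.

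The Pythagorean law is analogous to the variance decomposition for self-consistent approximations [7]. That decomposition assumes a conditional expectation property, which IMR need not have.

### 6.3 Dropout Compensation

Splitting a Bernoulli multiplier into its mean and a white noise is a standard technique in networked control. The resulting spectral formulas and mean-square stability criterion are due to that literature, notably Ling and Lemmon [8] and Elia [9]. Lemma 8 adapts them. There the filter is given or designed. Here it is fitted to the same labels, so its stability has to be deduced from convergence.

## 7. Conclusion

With bounded errors and random labels, convergence of Yule–Walker IMR does imply accuracy guarantees. (1) The squared change equals the squared error removed, up to a remainder. At higher orders we prove this only asymptotically, for a fixed labeling rate, a vanishing threshold and errors with a noise floor. (2) With many more than $\sqrt n$ labels and a small threshold, IMR(1) is within $9.9\%$ in RMS error of the best ARX(1) repair, up to a vanishing remainder. The factor $\sqrt{(1+\sqrt2)/2}$ is optimal. (3) At every higher order, no constant factor holds for all labeling rates. A finite-sample Pythagorean law for $p\ge2$ remains open.

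## References

[1] A. Zhang, S. Song, J. Wang, P. S. Yu. Time series data cleaning: From anomaly detection to anomaly repairing. *PVLDB* 10(10), 2017. Technical report: arXiv:2003.12396.

[2] J. L. Cantor, D. F. Findley. Recursive estimation of possibly misspecified MA(1) models: Convergence of a general algorithm. *IMS Lecture Notes–Monograph Series* 52:20–47, 2006.

[3] P. Bohannon, W. Fan, M. Flaster, R. Rastogi. A cost-based model and effective heuristic for repairing constraints by value modification. *SIGMOD*, 2005.

[4] O. Anava, E. Hazan, A. Zeevi. Online time series prediction with missing data. *ICML*, 2015.

[5] S. Mirsaidi, G. Fleury, J. Oksman. LMS-like AR modeling in the case of missing observations. *IEEE Trans. Signal Processing* 45(6), 1997.

[6] R. Sanchis, P. Albertos. Recursive identification under scarce measurements: convergence analysis. *Automatica* 38(3):535–544, 2002.

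[7] T. Tarpey, B. Flury. Self-consistency: A fundamental concept in statistics. *Statistical Science* 11(3), 1996.

[8] Q. Ling, M. D. Lemmon. Power spectral analysis of networked control systems with data dropouts. *IEEE Trans. Automatic Control* 49(6), 2004.

[9] N. Elia. Remote stabilization over fading channels. *Systems & Control Letters* 54(3), 2005.
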